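# The m-Cost ATSP: Facets without Long Dicycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The one machine subproblem of the m-Cost ATSP gives rise to the polytope of all dicycles through a depot in the complete digraph on $n$ jobs. Every facet that Helmberg found for this polytope contains a tour. We ask how many jobs the longest dicycle on a facet has to visit, and show that the answer is bounded by a constant. For every $n\ge 12$ we construct a facet whose dicycles visit at most 14 jobs each, and at most 12 if $n$ is divisible by three. Conversely, for all sufficiently large $n$, every facet contains a dicycle with at least nine jobs. This lower bound holds for all valid inequalities in which no single coefficient can be improved, and for that class nine is exact. For $m\ge 3$ we obtain facets of the m-Cost ATSP polytope on which a given machine never processes more than 14 jobs.

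## 1 Introduction

Suppose that $n$ jobs are to be scheduled on $m$ different machines with sequence dependent setup times. Each machine runs through a dicycle that starts at a depot node 0 and visits some of the jobs. Helmberg [6] introduced the polytope $P_n^m$ of these schedules and the polytope $P_n^s$ of the dicycles of a single machine. He proved that every facet of $P_n^s$ yields a facet of $P_n^m$ if $m,n\ge 3$.

The facets of $P_n^s$ in [6] come from non-negativity constraints, $v0$-cut inequalities, nested conflict inequalities, and ATSP facets lifted in the manner of Balas [1]. All of them contain a tour, although the first two classes are already spanned by dicycles with at most three jobs. There is a reason to expect long dicycles on every facet. On a nontrivial facet each arc lies on a tight dicycle, and tight dicycles that meet can often be spliced into longer ones. So how long must the longest dicycle on a facet be?

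Cycle and path polytopes have been studied in some detail [3, 4, 8, 9], but we have not seen this question raised. Facets consisting of short cycles are known where they come from a bound on the length. This happens for the triangles in the undirected circuit polytope without depot [4], and for polytopes with prescribed cardinalities [8]. The corresponding face of $P_n^s$ consists of the dicycles with at most one job. It has dimension $n$, whereas a facet has dimension $n^2-1$.

Let $\lambda(n)$ be the least $\ell$ such that some facet of $P_n^s$ contains no dicycle with more than $\ell$ jobs. Let $\mu(n)$ be the same quantity for valid inequalities in which no single coefficient can be improved. We prove that, for all sufficiently large $n$,

$$9=\mu(n)\le\lambda(n)\le 12+(n \bmod 3).$$

The upper bounds are explicit and hold for all $n\ge12$. The lower bound uses a Ramsey type theorem, and we give no value for its threshold. We do not determine $\lambda(n)$ exactly.

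Section 2 fixes the notation. In Section 3 we construct the inequalities for $n$ divisible by three, and Section 4 extends them to the other values of $n$. The lower bound is proved in Section 5. Section 6 returns to $m$ machines.

## 2 Notation and Problem Formulation

Let $J$ be the set of $n$ jobs and $V=J\cup\{0\}$. The arc set $A$ consists of all $uv$ with $u\ne v$ and the idle loop $00$. Throughout, a *dicycle* is a dicycle through 0, and its *load* is the number of its jobs. A *tour* has load $n$. The polytope $P_n^s$ is the convex hull of the incidence vectors of all dicycles. By [6], Lemma 4.2 and Theorem 4.3, it has dimension $n^2$ and its affine hull is given by

$$x_{00}+x(\delta^+(0))=1, \tag{1}$$

$$x(\delta^+(j))-x(\delta^-(j))=0,\qquad j\in J. \tag{2}$$

Because of (1), every inequality can be written as $w^Tx\ge0$. We call $w$ *valid* if $w(C)\ge0$ for all dicycles $C$, and we call $C$ *tight* if $w(C)=0$. The largest load of a tight dicycle is denoted by $L(w)$.

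We use the standard facet criterion. A valid $w$ with both tight and non-tight dicycles defines a facet if and only if every $f\in\mathbb R^A$ that vanishes on all tight dicycles is a linear combination of $w$ and the left hand sides of (2).

A valid $w$ is *saturated* if every arc lies on a tight dicycle. Equivalently, decreasing any one coefficient destroys validity. Thus

$$\lambda(n)=\min\{L(w): w \text{ defines a facet}\},\qquad \mu(n)=\min\{L(w): w\text{ is saturated}\}.$$

**Proposition 2.1** *$\mu(n)\le\lambda(n)$ for $n\ge2$.*

**Proof.** If a facet defining $w$ is not saturated, its facet lies in a proper face $x_a=0$ and hence equals it. Some tour avoids $a$, so $L(w)=n$. Finally, $\mu(n)\le n$ because the zero vector is saturated. ■

**Proposition 2.2** *Let $w$ be valid. If the arcs of two tight dicycles, counted with multiplicity, are rearranged into two dicycles, then both of these are tight.*

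**Proof.** Their weights are non-negative and sum to zero. ■

## 3 The Block Inequalities

Let $n=3k+3$ with $k\ge3$. We call $K=\{0,1,2,3\}$ the *core*, and the arcs $01,12,23$ the *gates*. The other jobs are partitioned into *blocks* $B_i=\{v_i^1,v_i^2,v_i^3\}$, $i=1,\dots,k$. Job $v_i^p$ has *color* $p$.

Let $v$ be a job in a block. An arc $uv$ with $u\in\{0,1,2\}$ is *mismatched* if the color of $v$ is not $u+1$. An arc $vz$ with $z\in\{1,2,3\}$ is *mismatched* if the color of $v$ is not $z$. Put $\varepsilon_a=1$ for mismatched arcs $a$ and $\varepsilon_a=0$ for all others.

For a parameter $t\ge1$ let

$$(a_0,a_1,a_2,a_3)=(0,-t,-t,0),\qquad (b_0,b_1,b_2,b_3)=(2t,\,2t-1,\,t-1,\,t-1).$$

The *block inequality* $w^Tx\ge0$ has the following coefficients.

- In the core, $w_{01}=w_{30}=2t$ and $w_{13}=-2t$. All other core arcs, including $00$, have weight 0.
- Arcs within a block have weight $-\tfrac12$. Arcs between different blocks have weight 2.
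- For $u,z\in K$ and $v\notin K$, $w_{uv}=a_u+1+\varepsilon_{uv}$ and $w_{vz}=b_z+\varepsilon_{vz}$.

On the core alone this is $x_{13}\le x_{01}+x_{30}$. Up to (2), that is the nested conflict inequality of [6] on three jobs.

A *detour* for a core arc $uz$ is a route from $u$ to $z$ through one or more distinct jobs outside $K$. These jobs split into *runs*, the maximal stretches within one block. A run is *full* if it has three jobs. A detour is *tight* if its weight equals $w_{uz}$.

Define $s_{uz}=a_u+b_z+1-w_{uz}$ for the gates and $s_{uz}=a_u+b_z-w_{uz}$ for the other core arcs. All these numbers are non-negative:

| $s_{uz}$ | $z=0$ | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|---|
| $u=0$ | $2t$ | $0$ | $t-1$ | $t-1$ |
| $u=1$ | $t$ | | $0$ | $2t-1$ |
| $u=2$ | $t$ | $t-1$ | | $0$ |
| $u=3$ | $0$ | $2t-1$ | $t-1$ | |

**Lemma 3.1** *Every detour for $uz$ has weight at least $w_{uz}+s_{uz}$. If $uz$ is not a gate and $s_{uz}=0$, its tight detours are those with a single, full run and no mismatched arc. The tight detours for the gate $(p-1,p)$ are those with*

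1. *a single job, of color $p$;*
2. *a single, full run and exactly one mismatched arc;*
3. *exactly two runs, both full, and no mismatched arc.*

**Proof.** A detour with $h$ mismatched arcs and runs of sizes $r_1,\dots,r_\rho$ has weight $a_u+b_z+e$, where

$$e=h+(\rho-1)+\sum_{j=1}^{\rho}\frac{3-r_j}{2}.$$

So $e\ge0$, with equality exactly for one full run without a mismatched arc.

Now let $uz$ be a gate. If $h=0$ and $\rho=1$, the first and last job have the same block and the same color. Then $r_1=1$ and $e=1$. Otherwise $h+\rho-1\ge1$, so $e\ge1$, with equality exactly in cases 2 and 3. ■

**Theorem 3.2** *The block inequality is valid and saturated. It has $L(w)=12$ for $t=1$ and $L(w)=9$ for $t>1$.*

**Proof.** A dicycle in the core that uses $13$ also uses $01$ or $30$, since job 2 cannot both precede 1 and follow 3. So core dicycles have non-negative weight. Written as job sequences, the tight ones other than the idle loop are

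$$(2),\ (2,1),\ (3,1),\ (3,2),\ (3,1,2),\ (2,3,1),\ (1,3,2),\ (2,1,3),\ (3,2,1). \tag{3}$$

Every dicycle arises from a core dicycle by replacing some arcs with detours. By Lemma 3.1 its weight is non-negative, and it is tight exactly if the core dicycle and all the detours are tight.

Every core arc lies on a tight core dicycle. The tight detours for $30$ cover the arcs $3v$, the arcs $v0$, and the arcs within blocks. The tight detours for the gates cover all remaining arcs. In particular, an arc $v_i^qv_j^r$ with $i\ne j$ is covered by the gate $(p-1,p)$ for any $p\notin\{q,r\}$. Hence $w$ is saturated.

For $t>1$ only $01,12,23,30$ have tight detours, and no dicycle in (3) contains two of these arcs. So a tight dicycle has at most two runs and load at most 9.

For $t=1$ each gate contributes at most two runs, each of $02,03,21,30,32$ at most one, and the other arcs none. For the dicycles in (3) the totals are $1,2,1,2,3,3,3,3,3$. So the load is at most 12. Both bounds are attained because $k\ge3$. ■

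**Theorem 3.3** *For $t=1$ the block inequality defines a facet of $P_n^s$.*

**Proof.** Let $f$ vanish on all tight dicycles, so $f_{00}=0$. The dicycle $\{01,10\}$ has $w$-weight 2. After subtracting a multiple of $w$, we may assume that $f$ vanishes on it too. The arcs $10,02,03$ and $3v$ for $v\notin K$ form a spanning tree. By means of (2) we may therefore also assume that $f$ is zero on these arcs. We have to show $f=0$.

First, $f_{01}=0$. The first eight dicycles of (3) then show, in turn, that $f$ is zero on $20,21,31,32,12,23,13,30$. So $f$ is zero on the core. Since every core arc lies on a tight core dicycle, every tight detour has $f$-weight zero.

Put $g_i(p)=-f(v_i^p,0)$ and $d_i(p)=f(p-1,v_i^p)$. By the detours for $30$, every full run of $B_i$ that ends in $v_i^p$ has $f$-weight $g_i(p)$. By the detours of type 1, $f(v_i^p,p)=-d_i(p)$. The detours for $32$, $02$, $03$ and $21$ now give, in this order,

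$$d_i(2)=g_i(2),\qquad d_i(1)=0,\qquad d_i(3)=g_i(3),\qquad g_i(1)=-g_i(3). \tag{4}$$

For $i\neq j$ and $p\notin\{q,r\}$, the detours of type 3 give

$$f(v_i^q,v_j^r)+g_i(q)+\bigl[d_i(p)+g_j(p)-d_j(p)\bigr]=0. \tag{5}$$

If $q=r$, both other colors may serve as $p$. So the bracket does not depend on $p$. Evaluating it with (4) yields

$$g_i(2)=g_i(3)=g_j(1)=-g_j(3)\qquad\text{for all } i\ne j.$$

As there are at least three blocks, all $g_i(3)$ are zero. Hence all $g_i(p)$ and $d_i(p)$ are zero.

By (5), $f$ is zero between blocks. Within a block, any two consecutive arcs of a directed triangle have $f$-sum zero, so each of them is zero. The only arcs left are the mismatched ones, and these are zero by the detours of type 2. ■

## 4 Adding Jobs

To cover all $n$ we use a simple node lifting, in the spirit of the cloning procedure of Balas and Fischetti [2].

Let $w$ be saturated, and let $\alpha,\beta\in\mathbb R^V$ satisfy $\alpha_u+\beta_z\ge w_{uz}$ for all $uz\in A$. Let $E$ be the set of arcs with equality, and assume that every node is the tail of an arc in $E$ and the head of an arc in $E$. Add a set $N$ of new jobs. Extend $w$ to $w'$ by $w'_{uy}=\alpha_u$ and $w'_{yz}=\beta_z$ for $y\in N$, and by weight 0 on the arcs within $N$.

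**Lemma 4.1** *The vector $w'$ is saturated. If a tight dicycle meets $N$, then skipping its new jobs leaves a tight dicycle with an arc in $E$. If $w$ defines a facet and $E$ is connected as a bipartite graph between tails and heads, then $w'$ defines a facet.*

**Proof.** Skipping a maximal stretch of new jobs between $u$ and $z$ decreases the weight by $\alpha_u+\beta_z-w_{uz}\ge0$. This proves validity and the second claim. Conversely, any sequence of distinct new jobs can be inserted into an arc of $E$ on a tight dicycle of $w$ without changing the weight. So $w'$ is saturated.

For the last claim let $f$ vanish on all tight dicycles of $w'$. Subtracting multiples of $w'$ and of (2), we may assume that $f$ is zero on $A$. Then $f_{uy}+f_{yz}=0$ for $uz\in E$ and $y\in N$. By connectivity, a multiple of the equation (2) for $y$ makes all $f_{uy}$ and $f_{yz}$ with $u,z\in V$ zero. Inserting two new jobs at a time shows that $f$ is then zero within $N$ as well. ■

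**Theorem 4.2** *For $n\ge12$ we have $\lambda(n)\le12+(n\bmod3)$ and $\mu(n)\le9$.*

**Proof.** We add $n\bmod 3$ jobs to a block inequality.

For the first bound take $t=1$, $\alpha_u=w_{u0}$ and $\beta_z=\max\{w_{uz}-\alpha_u: uz\in A\}$. Then $E$ contains all arcs $u0$ and an arc into every node, so it is connected. Theorems 3.2 and 3.3 and Lemma 4.1 give the bound.

For the second bound take $t=3$,

$$(\alpha_0,\dots,\alpha_3)=(1,-1,-1,0),\qquad(\beta_0,\dots,\beta_3)=(6,5,1,1),$$

and $\alpha_v=2$, $\beta_v=1$ for $v\notin K$. Substitution shows $\alpha_u+\beta_z\ge w_{uz}$ for all arcs. Equality holds exactly for $01,12,23,30$, for the arcs $3v$, and for the mismatched arcs $0v$, $v2$, $v3$, where $v\notin K$. Every node occurs here as a tail and as a head.

A tight dicycle of $w$ with load above 6 uses a detour of type 3, and then it contains none of these arcs. So tight dicycles through new jobs have load at most 8. ■

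## 5 The Lower Bound

Up to Theorem 5.6 we assume, for a contradiction, that for infinitely many $n$ there is a saturated $w$ with $L(w)\le8$. We first pass to an infinite example with many symmetries.

In each finite example select a tight dicycle $C(u,v)$ through every arc $uv$. List its jobs by eight functions of $(u,v)$, padded with 0. The nodes, the ordered group of weights, the depot, $w$ and these functions form a first order structure. Validity, the bound on the load, and the defining property of $C(u,v)$ are expressed by first order sentences, with one sentence for each length where needed.

We use the theorem of Ehrenfeucht and Mostowski [5] (see also [10], Section 5.1), which follows from Ramsey's theorem and compactness. *If a first order theory has models with arbitrarily many nodes, then it has a model with distinct nodes $y_i$, $i\in\mathbb Q$, in which each formula has the same truth value at all tuples $(y_{i_1},\dots,y_{i_r})$ with $i_1<\dots<i_r$.*

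In such a model let $V$ be the closure of $0$ and the $y_i$ under the eight functions. The weights now lie in an ordered abelian group. Dicycles are still finite, and Proposition 2.2 still holds. Every increasing bijection $g$ of $\mathbb Q$ acts on $V$ through $y_i\mapsto y_{g(i)}$. This action fixes 0, commutes with $C(\cdot,\cdot)$, and preserves the sign of every integer combination of weights.

A finite set $I\subset\mathbb Q$ *supports* a node if every $g$ that fixes $I$ pointwise fixes the node. Every node has a finite support, and the intersection of two supports is a support ([7], Section 4.5). So every node $v$ has a least support $\operatorname{supp}(v)$. The nodes of $C(u,v)$ are supported by $\operatorname{supp}(u)\cup\operatorname{supp}(v)$.

Nodes with empty support are called *fixed*. An orbit of nodes whose least supports have one element is a *letter*. For example, the $y_i$ form a letter. A letter $p$ contains exactly one node $p_i$ with support $\{i\}$, its *copy* $i$, and $gp_i=p_{g(i)}$.

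A *word* $X$ is a nonempty sequence of distinct letters. Its copy $X_i$ is a path. We write $w(X)$ for the weight of this path in comparisons within one copy, since their outcome does not depend on the copy.

A *pattern* is a sequence of words $U=X^1|\cdots|X^r$. Its *size* $|U|$ is the sum of the lengths of these words. A *frame* is a sequence $F$ of distinct fixed nodes that includes 0. We write $(F;U)$ for the dicycle that runs through $F$, then through copies $i_1<\dots<i_r$ of the words, and back to the start of $F$. Whether it is tight does not depend on the choice of the copies. If it is tight, then

$$|F|+|U|\le9. \tag{6}$$

A pattern is *tight* if it is tight with some frame. A *$(p,q)$-pattern* is a tight pattern $X|Y$ in which $X$ ends with $p$ and $Y$ begins with $q$. The whole setting is symmetric under reversing all arcs and the order of $\mathbb Q$.

**Lemma 5.1** *For all letters $p,q$, possibly equal, there is a $(p,q)$-pattern.*

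**Proof.** Fix $i<j$. Among the tight dicycles through $p_iq_j$ whose nodes are supported by $\{i,j\}$, take a shortest one. Let $R$ be a maximal subpath of nodes whose least support contains $j$, and suppose $q_j\notin R$. The predecessor $u$ and the successor $z$ of $R$ are distinct and supported by $\{i\}$. So $C(u,z)$ avoids $R$. Moving $R$ into the arc $uz$ of $C(u,z)$ leaves a shorter dicycle through $p_iq_j$. It is tight by Proposition 2.2, a contradiction.

Thus the nodes whose least support contains $j$ form one subpath, which starts at $q_j$. Likewise those whose least support contains $i$ form one subpath, which ends at $p_i$. Neither subpath contains 0, so they are disjoint. All other nodes are fixed. ■

Call a pair $\{p,q\}$ of distinct letters *negative* if $w(pq)+w(qp)<0$.

**Lemma 5.2** *Let $X|Y$ be a $(p,q)$-pattern.*

*(a) If a word $X'$ has the same first and the same last letter as $X$, then $w(X')\ge w(X)$. If equality holds, $X'|Y$ is tight. The same applies to $Y$.*

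*(b) If $S$ is a word from $q$ to $p$, and $T$ is a word from the first letter of $X$ to the last letter of $Y$, then $w(S)+w(T)>w(X)+w(Y)$.*

*(c) For every common letter of $X$ and $Y$ there is a second one such that the two appear in opposite orders in $X$ and $Y$.*

*(d) Let $p\neq q$. If $\{p,q\}$ is negative, or if $\{p,h\}$ and $\{h,q\}$ are negative for some $h$, then $X$ and $Y$ have a common letter.*

*(e) Let $p\ne q$ and $|X|+|Y|\le5$, and let $X$ and $Y$ have a common letter. Then, for some $r$, the pattern is either $rp|qpr$ with $\{r,p\}$ negative, or $rqp|qr$ with $\{r,q\}$ negative.*

**Proof.** (a) follows from validity.

(b) Let $F$ be a frame with which $X|Y$ is tight. The nine dicycles $FX_iY_{i+1}$, $i=0,\dots,8$, have total weight zero. Compare them with the long dicycle $FX_0S_1\cdots S_8Y_9$ and the eight dicycles $FT_i$, $i=1,\dots,8$. The two families use the same arcs outside the words, so the second has total weight

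$$\sum_{i=1}^8\bigl(w(S_i)+w(T_i)-w(X_i)-w(Y_i)\bigr).$$

This is positive, because the long dicycle cannot be tight. All eight terms have the same sign.

(c) Let $X=X'rX''$ and $Y=Y'rY''$. If no second letter exists for $r$, then $S=Y'rX''$ and $T=X'rY''$ are words, and they contradict (b).

(d) Suppose that $X$ and $Y$ have no common letter. In the first case $S=qp$ and $T=XY$ contradict (b). In the second case take $S=qhp$ and $T=XhY$ if $h$ occurs in neither word. If $X=X'hX''$, take $S=qhX''$ and $T=X'hY$. The case $h\in Y$ is symmetric.

(e) By (c) there are letters $r,h$ with $r$ before $h$ in $X$ and $h$ before $r$ in $Y$. If $h\ne q$, the size bound forces $Y=qhr$ and $X=rh$, so $h=p$. If $h=q$, it forces $X=rqp$ and $Y=qr$. The negative pair comes from (b) with $S=qp$ and $T=r$. ■

A letter $p$ is *light* if all $(p,q)$-patterns, for all $q$, have size at most 5.

**Lemma 5.3** *If $p$ is light, there is a tight pattern $rp|qpr$ with $\{r,p\}$ negative. In addition, there is a tight pattern $r'p|rpr'$ with $\{r',p\}$ negative or a tight pattern $r'rp|rr'$ with $\{r',r\}$ negative.*

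**Proof.** Take a $(p,p)$-pattern $X|pY$. By Lemma 5.2(c) and the size bound, $X$ and $Y$ have exactly one common letter. Let $q$ be the first letter of $Y$, and let $X'|Y'$ be a $(p,q)$-pattern.

Suppose $p\notin Y'$. Place both patterns in the same two copies $i<j$, and move $p_j$ from the first dicycle into the arc $p_iq_j$ of the second. Then $X|Y$ is tight by Proposition 2.2, contrary to (c).

So $p\in Y'$, and by (e) the pattern $X'|Y'$ is $rp|qpr$ with $\{r,p\}$ negative. Now apply (d) and (e) to a $(p,r)$-pattern. ■

**Lemma 5.4** *Some tight pattern has size at least 6.*

**Proof.** Suppose not. Then every letter is light. Apply Lemma 5.3, and reverse all arcs if its second alternative occurs. We obtain distinct letters $h,x,y$ such that $\{h,x\}$ and $\{h,y\}$ are negative, and each of $xh$ and $yh$ is one of the two words of a tight pattern of size 5. Since size 6 is excluded, Lemma 5.2(a) gives

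$$w(xh)<w(xy)+w(yh),\qquad w(yh)<w(yx)+w(xh). \tag{7}$$

Adding these shows $w(xy)+w(yx)>0$. The first inequality and the negativity of $\{h,y\}$ also give

$$w(xh)+w(hy)<w(xy). \tag{8}$$

By (d) and (e), a $(y,x)$-pattern has the form $ry|xyr$ or $rxy|xr$. If $r\ne h$, inserting $h$ between $x$ and $y$ contradicts (a), by (8). So $r=h$. The form $hy|xyh$ contradicts (a), by (7). Hence $hxy|xh$ is tight, and (a) gives

$$w(hx)+w(xy)\le w(hy).$$

Exchanging the roles of $x$ and $y$ gives $w(hy)+w(yx)\le w(hx)$. The sum of the last two inequalities is $w(xy)+w(yx)\le0$, a contradiction. ■

This accounts for six jobs. The remaining ones come from the frames, which have to prevent tight patterns from being concatenated.

**Lemma 5.5** *Let $(F;U)$ and $(F';X|Y)$ be tight, with $|U|+|X|+|Y|\ge8$. Assume one of the following.*

- *$U$ and $X$ end with the same letter, and $U|Y$ is not tight.*
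- *$U$ and $Y$ begin with the same letter, and $X|U$ is not tight.*

*Let $G$ and $G'$ be the subsequences of $F$ and $F'$ formed by their common nodes. Then $G$ and $G'$ have different first nodes, have different last nodes, and are not cyclic shifts of each other.*

**Proof.** By symmetry we treat the first assumption. Suppose that $G$ and $G'$ both begin with $z$ or both end with $z$. Write $F=F_1zF_2$ and $F'=F_1'zF_2'$. Then $F_1'zF_2$ and $F_1zF_2'$ have no repeated nodes and contain 0, so they are frames. Place $X$ and the last word of $U$ in the same copy. The dicycles

$$(F_1'zF_2;\,U|Y)\qquad\text{and}\qquad(F_1zF_2';\,X)$$

together use the same arcs as the given two. So $U|Y$ is tight, a contradiction.

In particular, $G$ has at least two nodes. Let $u$ be its last and $z$ its first node, and suppose that $G'$ is a cyclic shift of $G$. As $G'\neq G$, the frame $F'$ has a subpath from $u$ to $z$ with no inner node in $F$. Place all words in different copies. Exchange this subpath with the subpath of $(F;U)$ that leads from $u$ through $U$ to $z$. The result is two dicycles through 0, and both are tight. One of them contains $u$, $z$ and the copies of $U$, $X$ and $Y$. Its load is at least 9, a contradiction. ■

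**Theorem 5.6** *For all sufficiently large $n$, every saturated $w$ has $L(w)\ge9$. Consequently, $\mu(n)=9$ and $9\le\lambda(n)\le12+(n\bmod3)$ for these $n$.*

**Proof.** We complete the contradiction. Let $(F;U)$ be tight with $|U|$ maximum, so $|U|\ge6$ by Lemma 5.4. Let $p$ be the last letter of $U$. By maximality, Lemma 5.5 applies to $(F;U)$ and every $(p,q)$-pattern.

Any two orderings of at most two nodes are cyclic shifts of each other. Hence $|F|\ge3$, and (6) gives $|F|=3$ and $|U|=6$. For three nodes, the only reordering that Lemma 5.5 permits is the reversal. Writing $F=z_1z_2z_3$, we conclude:

(∗) Every frame with which a $(p,q)$-pattern is tight contains $z_3,z_2,z_1$ in this order.

Suppose that $p$ is not light. Then some $(p,q)$-pattern $U'$ has size 6. By (6) and (∗) its frame is $z_3z_2z_1$. Let $r$ be the first letter of $U'$, and take a $(p,r)$-pattern. Lemma 5.5 applies to $U'$ and this pattern under its second assumption. So the frame of this pattern contains $z_1,z_2,z_3$ in this order, contrary to (∗).

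Suppose that $p$ is light. Lemma 5.3 provides the tight pattern $U'=rp|qpr$ and a $(p,r)$-pattern $X|Y$ of size 5. The pattern $X|U'$ has size at least 7 and is not tight, so Lemma 5.5 applies to $U'$ and $X|Y$. By (6) and (∗), both frames have at most four nodes and contain $z_3,z_2,z_1$ in this order. Their subsequences of common nodes can differ in both the first and the last node only if the frames are $zz_3z_2z_1$ and $z_3z_2z_1z$ for some $z$. These are cyclic shifts of each other, a contradiction.

This proves the first statement. The others follow from Proposition 2.1 and Theorem 4.2. ■

## 6 Facets of the m-Cost ATSP Polytope

The vertices of $P_n^m$ are the schedules. A schedule consists of one dicycle for each machine, and each job lies on exactly one of these dicycles.

**Theorem 6.1** *Let $n\ge12$. For $m\ge3$, the polytope $P_n^m$ has a facet on which every schedule assigns at most $12+(n\bmod3)$ jobs to machine 1. For $m=2$, every facet contains a schedule that assigns at least $n-1$ jobs to machine 1.*

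**Proof.** By [6], Theorem 5.2, a facet defining inequality of $P_n^s$, written in the variables of one machine, defines a facet of $P_n^m$ if $m,n\ge3$. Apply this to the facet of Theorem 4.2.

Let $m=2$. If machine 2 is idle in some schedule on the facet, then machine 1 has all jobs in that schedule. Otherwise the facet lies in the proper face on which machine 2 is not idle, and hence equals it. This face contains the schedules with a single job on machine 2. ■

For $n\ge15$ the facets of Theorem 4.2 contain no tour. They therefore do not arise from ATSP facets by the lifting of [6], Theorem 4.8, and by Theorem 6.1 they do not carry over to two machines.

The proof of Theorem 5.6 uses only that every arc lies on a tight dicycle, and under this hypothesis nine is best possible. A larger lower bound on $\lambda(n)$, if one holds, will have to use the dimension of the face.
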